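# A short proof of nonsmooth optimality theorems for robust multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Lee and Lee on weakly and properly robust efficient solutions of uncertain multiobjective problems. It applies Ky Fan's inequality on a polytope to a continuous choice of nearly worst parameters, and it never differentiates a max-function. The data are upper semicontinuous, uniformly locally Lipschitz in the decision variable, and have weak\* upper semicontinuous generalized gradients. Clarke regularity is not needed, and concavity in the parameters is relaxed to quasiconcavity. The uncertainty sets are convex and sequentially compact, and we assume that they are compact or that the underlying Banach space is separable. An example shows that the original theorem on weakly robust efficient solutions is false without some assumption of this kind.

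*2020 Mathematics Subject Classification.* 90C29, 90C46, 90C17, 49J52.

*Key words and phrases.* Robust multiobjective optimization, generalized gradients, multiplier rules, Ky Fan's inequality.

## 1. Introduction

Let $X$ be a real Banach space. We study the uncertain problem

$$\text{(UMP)}\qquad \text{Minimize}\ \ (f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to}\ \ g_j(x,v_j)\le 0,\ j=1,\dots,m,$$

with real-valued $f_i,g_j$ and parameters $u_i\in\mathcal U_i$, $v_j\in\mathcal V_j$. Throughout, an *uncertainty set*, such as $\mathcal U_i$ or $\mathcal V_j$, is a nonempty, convex, sequentially compact subset of a topological vector space. Put

$$\phi_i(x)=\max_{u\in\mathcal U_i}f_i(x,u),\qquad \psi_j(x)=\max_{v\in\mathcal V_j}g_j(x,v),$$

and let $\mathcal U_i(x)$ and $\mathcal V_j(x)$ be the sets of maximizers. The robust counterpart of (UMP) is

$$\text{(RMP)}\qquad \text{Minimize}\ \ (\phi_1(x),\dots,\phi_p(x))\quad\text{over}\ \ \mathcal C=\{x\in X\mid \psi_j(x)\le0,\ j=1,\dots,m\}.$$

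A point $x^*\in\mathcal C$ is *weakly robust efficient* if no $x\in\mathcal C$ satisfies $\phi_i(x)<\phi_i(x^*)$ for every $i$. It is *properly robust efficient* if it is properly efficient for (RMP) in the sense of Geoffrion [8]. This means that there is $M>0$ such that, whenever $x\in\mathcal C$ and $\phi_i(x)<\phi_i(x^*)$, some index $k$ satisfies

$$0<\phi_i(x^*)-\phi_i(x)\le M\big(\phi_k(x)-\phi_k(x^*)\big). \tag{1.1}$$

The optimality condition in question uses just one worst parameter $u_i^*\in\mathcal U_i(x^*)$ or $v_j^*\in\mathcal V_j(x^*)$ for each function:

$$0\in\sum_{i=1}^p\mu_i\,\partial_xf_i(x^*,u_i^*)+\sum_{j=1}^m\lambda_j\,\partial_xg_j(x^*,v_j^*),\qquad \lambda_jg_j(x^*,v_j^*)=0,\ \ j=1,\dots,m. \tag{1.2}$$

For one objective and data concave in the parameters, such a condition is due to Jeyakumar, Li and Lee [11] in the smooth case and to Lee and Son [14] in the Clarke regular case. Lee and Lee [13, Theorems 3.3 and 3.6] extended it to (UMP). Chuong [3] does without concavity, but his conditions involve closed convex hulls taken over all worst parameters. For minimax problems, Guo, Ye and Zhang [9] obtain conditions with one maximizer for smooth data, and Shi and Luo [15] compute approximate stationary points for Lipschitz data concave in the inner variable.

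The proof in [13] rests on a formula for $\partial\phi_i$ and $\partial\psi_j$. That formula needs Clarke's extension [4] of Danskin's theorem [6], and a lemma from [14] saying that the generalized gradients at the worst parameters together form a convex, weak\* compact set. Gordan's alternative and the lop-sided minimax theorem [1] then give the result for weakly robust efficient solutions. The properly efficient case needs, in addition, a scalarization theorem [12] and Clarke's multiplier rule.

Our aim is to replace this chain by one argument. Choose nearly worst parameters for the trial point $x^*+td$, continuously in $d$. With these parameters frozen, optimality and the mean value theorem show that $d$ cannot be a direction of appreciable descent. Ky Fan's inequality then yields one choice of parameters for which *no* direction in a given polytope is such a direction, and we let $t\to0$. Beyond the basic properties of generalized gradients, the only tool is Fan's inequality, whose short derivation from Brouwer's theorem is included.

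Both theorems of [13] follow in this way, without the regularity condition (C3) below and with quasiconcavity in place of concavity. We make one assumption that is not stated in [13]:

**(T)** $X$ is separable, or all the uncertainty sets are compact.

It holds automatically if $X=\mathbb R^n$, as in [13, Theorem 3.6], or if the uncertainty sets are metrizable. It cannot simply be omitted, since Example 3.7 refutes [13, Theorem 3.3] for a nonseparable space and a merely sequentially compact uncertainty set. Remark 3.6 covers every remaining case in which the compactness assertion used in [13] is true.

The devices we use are classical. The continuous selection is Browder's construction [2], and following a selection by a fixed point theorem is a standard method in minimax theory. Halkin [10], among others, used Brouwer's theorem to prove multiplier rules with equality constraints. We have not found this method applied to (1.2).

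## 2. Preliminaries

For a locally Lipschitz function $f\colon X\to\mathbb R$, write

$$f^\circ(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+te)-f(y)}{t},\qquad \partial f(x)=\{\xi\in X^*\mid\langle\xi,e\rangle\le f^\circ(x;e)\ \text{for all } e\in X\}.$$

We use the following facts from [5, Sections 2.1 and 2.3].

1. The set $\partial f(x)$ is nonempty, convex and weak\* compact. Its support function is $f^\circ(x;\cdot)$, which is continuous and sublinear. A nonempty convex weak\* compact set contains $0$ if its support function is nonnegative.
2. If $\alpha_k\ge0$, then $(\sum_k\alpha_kf_k)^\circ\le\sum_k\alpha_kf_k^\circ$.
3. (Lebourg's mean value theorem.) For $x,d\in X$ and $t>0$, there is $s\in[0,t]$ with $f(x+td)-f(x)\le t\,f^\circ(x+sd;d)$.

Let $\mathcal W$ be an uncertainty set and $h\colon X\times\mathcal W\to\mathbb R$. Derivatives of $h$ always refer to $x$. The hypotheses of [13] are concavity of $h(x,\cdot)$ and the following.

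- **(C1)** $h$ is upper semicontinuous on $X\times\mathcal W$.
- **(C2)** Each $x\in X$ has a neighborhood on which the functions $h(\cdot,w)$, $w\in\mathcal W$, have a common Lipschitz constant.
- **(C3)** $h^\circ(x,w;\cdot)$ equals the one-sided directional derivative.
- **(C4)** $(x,w)\mapsto\partial_xh(x,w)$ is weak\* upper semicontinuous.

By (C1), $\max_w h(x,w)$ is attained, and by (C2) it is continuous in $x$. We shall not use (C3). Applying (C4) to the weak\* open half-spaces $\{\xi\mid\langle\xi,e\rangle<c\}$ gives the only consequence of it that we need:

- **(C4′)** For each $e\in X$, the function $(x,w)\mapsto h^\circ(x,w;e)$ is upper semicontinuous.

**Definition 2.1.** We call $h$ *admissible* if it satisfies (C1), (C2) and (C4′), and $h(x,\cdot)$ is quasiconcave for every $x$.

In particular, all data satisfying (C1)–(C4) and concave in the parameter are admissible. By a *polytope* we mean the convex hull of a nonempty finite subset of $X$.

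**Lemma 2.2** (Ky Fan [7]). *Let $P$ be a polytope, and let $\Phi\colon P\times P\to\mathbb R$ be upper semicontinuous in its first variable and convex in its second. If $\Phi(d,d)\ge c$ for all $d\in P$, then some $\bar d\in P$ satisfies $\Phi(\bar d,e)\ge c$ for all $e\in P$.*

*Proof.* Otherwise finitely many of the open sets $\{d\mid\Phi(d,e_l)<c\}$, with $e_l\in P$, cover $P$. Let $(\beta_l)$ be a subordinate partition of unity. Brouwer's theorem gives $d\in P$ with $d=\sum_l\beta_l(d)e_l$. Then $\Phi(d,d)\le\sum_l\beta_l(d)\Phi(d,e_l)<c$, a contradiction. □

## 3. Necessary optimality theorems

We first treat objectives and constraints on an equal footing. Let $\Delta_N=\{\alpha\in\mathbb R^N_+\mid\sum_k\alpha_k=1\}$.

**Theorem 3.1.** *Let $h_k\colon X\times\mathcal W_k\to\mathbb R$, $k=1,\dots,N$, be admissible, assume* (T)*, and put $H_k(x)=\max_{w\in\mathcal W_k}h_k(x,w)$. Let $x^*$ satisfy $H_k(x^*)\le0$ for all $k$. Let $A\subset\Delta_N$ be a closed convex set such that*

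$$\text{for every } x\in X \text{ there is } \alpha\in A \text{ with } \sum_k\alpha_kH_k(x)\ge0. \tag{3.1}$$

*Then there exist $\alpha\in A$ and $w_k\in\mathcal W_k$ such that*

$$0\in\sum_k\alpha_k\,\partial_xh_k(x^*,w_k),\qquad h_k(x^*,w_k)=H_k(x^*),\qquad \alpha_kH_k(x^*)=0\quad(k=1,\dots,N).$$

*Proof.* The set $Z=A\times\mathcal W_1\times\dots\times\mathcal W_N$ is convex and sequentially compact. For $z=(\alpha,w)\in Z$, put

$$q(x,z;e)=\sum_k\alpha_k\,h_k^\circ(x,w_k;e).$$

This function is continuous and sublinear in $e$. By (C4′) and $\alpha_k\ge0$, it is upper semicontinuous in $(x,z)$. For $\eta>0$, define

$$Z_\eta(x)=\Big\{z\in Z\ \Big|\ \sum_k\alpha_kH_k(x)>-\eta,\ \ h_k(x,w_k)>H_k(x)-\eta\ \text{ for all }k\Big\},$$

$$Z^*=\Big\{z\in Z\ \Big|\ \sum_k\alpha_kH_k(x^*)\ge0,\ \ h_k(x^*,w_k)\ge H_k(x^*)\ \text{ for all }k\Big\}.$$

The set $Z_\eta(x)$ is nonempty by (3.1) and convex by quasiconcavity. For fixed $z$, the condition $z\in Z_\eta(x)$ is open in $x$. The set $Z^*$ is closed in $Z$ by (C1).

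It suffices to find $z\in Z^*$ with $q(x^*,z;\cdot)\ge0$ on $X$. Indeed, $q(x^*,z;\cdot)$ is the support function of the convex weak\* compact set $\sum_k\alpha_k\partial_xh_k(x^*,w_k)$, which then contains $0$. The other two conclusions follow from $z\in Z^*$ and $H_k(x^*)\le0$.

*Step 1: Fan's inequality.* Fix a polytope $P$ and $t>0$. Cover $P$ by finitely many open sets of the form $\{d\in P\mid z^l\in Z_{t^2}(x^*+td)\}$, with $z^l\in Z$, and take a subordinate partition of unity $(\beta_l)$. The map $z(d)=\sum_l\beta_l(d)z^l$ is continuous, and by convexity

$$z(d)\in Z_{t^2}(x^*+td)\qquad\text{for all } d\in P.$$

Define

$$\Phi(d,e)=\max_{0\le s\le t}q\big(x^*+sd,\,z(d);\,e\big),\qquad d,e\in P.$$

This is convex in $e$. It is upper semicontinuous in $d$, being the maximum over a compact interval of a jointly upper semicontinuous function.

Given $d\in P$, write $z(d)=(\alpha,w)$. The function $\sum_k\alpha_kh_k(\cdot,w_k)$ is at most $0$ at $x^*$ and exceeds $-2t^2$ at $x^*+td$. Facts 2 and 3 therefore give $\Phi(d,d)\ge-2t$. By Lemma 2.2, there is $d_t\in P$ with

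$$\Phi(d_t,e)\ge-2t\qquad\text{for all } e\in P. \tag{3.2}$$

*Step 2: the limit $t\to0$.* Apply Step 1 with $t=1/n$, and write $x_n=x^*+td_t$ and $z_n=z(d_t)$. Then $x_n\to x^*$, and along a subsequence $z_n\to z\in Z$. Since $z_n\in Z_{1/n^2}(x_n)$, condition (C1) and the continuity of the $H_k$ give $z\in Z^*$. For each $e\in P$, inequality (3.2) provides $y_n\in[x^*,x_n]$ with $q(y_n,z_n;e)\ge-2/n$. By upper semicontinuity,

$$q(x^*,z;e)\ge0\qquad\text{for all } e\in P.$$

*Step 3: all directions.* By Step 2, the closed sets $F_e=\{z\in Z^*\mid q(x^*,z;e)\ge0\}$, $e\in X$, have the finite intersection property. If the $\mathcal W_k$ are compact, so is $Z$, and the $F_e$ have a common point.

If $X$ is separable, take a dense sequence $(e_n)$ and choose a point of $F_{e_1}\cap\dots\cap F_{e_n}$ for each $n$. A subsequential limit of these points lies in every $F_{e_n}$. By continuity in $e$, it lies in every $F_e$. □

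**Definition 3.2** ([13]). The *extended nonsmooth Mangasarian–Fromovitz constraint qualification* (ENMFCQ) holds at $x^*\in\mathcal C$ if some $d\in X$ satisfies $g_j^\circ(x^*,v;d)<0$ for all $j$ with $\psi_j(x^*)=0$ and all $v\in\mathcal V_j(x^*)$.

The next result is [13, Theorem 3.3], under (T) and with weaker hypotheses on the functions.

**Theorem 3.3.** *Let all $f_i$ and $g_j$ be admissible, and assume* (T)*. If $x^*$ is a weakly robust efficient solution of* (UMP)*, then* (1.2) *holds for some $u_i^*\in\mathcal U_i(x^*)$, $v_j^*\in\mathcal V_j(x^*)$ and $\mu_i,\lambda_j\ge0$, not all zero. If* (ENMFCQ) *holds at $x^*$, then the $\mu_i$ are not all zero.*

*Proof.* Put $N=p+m$ and

$$h_i=f_i-\phi_i(x^*)\quad(1\le i\le p),\qquad h_{p+j}=g_j\quad(1\le j\le m). \tag{3.3}$$

Then $H_k(x^*)\le0$ for all $k$. By weak efficiency, no $x$ makes all the $H_k(x)$ negative. Thus (3.1) holds with $A=\Delta_N$, and Theorem 3.1 gives (1.2) with $(\mu,\lambda)=\alpha$.

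Suppose that $\mu=0$. Then $\lambda\ne0$, and $\sum_j\lambda_j\zeta_j=0$ for some $\zeta_j\in\partial_xg_j(x^*,v_j^*)$. Moreover, $\lambda_j>0$ only if $\psi_j(x^*)=0$. A direction $d$ as in (ENMFCQ) would give

$$0=\sum_j\lambda_j\langle\zeta_j,d\rangle\le\sum_j\lambda_j\,g_j^\circ(x^*,v_j^*;d)<0,$$

which is impossible. □

For properly robust efficient solutions, only the set $A$ changes. The following result contains [13, Theorem 3.6], where $X=\mathbb R^n$. The inequality verified in its proof is the equal-weights form of the scalarization from [12] used in [13].

**Theorem 3.4.** *Let all $f_i$ and $g_j$ be admissible, and assume* (T)*. If $x^*$ is a properly robust efficient solution of* (UMP) *at which* (ENMFCQ) *holds, then* (1.2) *holds for some $u_i^*\in\mathcal U_i(x^*)$, $v_j^*\in\mathcal V_j(x^*)$ and $\lambda_j\ge0$, with $\mu_i>0$ for every $i$.*

*Proof.* Keep (3.3), let $M$ be as in (1.1), and put

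$$c=\frac1{p(M+1)},\qquad A=\{\alpha\in\Delta_N\mid\alpha_i\ge c(\alpha_1+\dots+\alpha_p),\ i=1,\dots,p\}.$$

We check (3.1). If $x\notin\mathcal C$, then $H_{p+j}(x)>0$ for some $j$, and the corresponding unit vector belongs to $A$.

If $x\in\mathcal C$, choose $k\le p$ with $H_k(x)=b:=\max_{i\le p}H_i(x)$. By (1.1), $b\ge0$ and $H_i(x)\ge-Mb$ for all $i\le p$. Give weight $c$ to each of the first $p$ indices, and additional weight $M/(M+1)$ to $k$. This defines $\alpha\in A$ with

$$\sum_i\alpha_iH_i(x)\ge\frac{Mb}{M+1}-pcMb=0.$$

Theorem 3.1 now gives (1.2) with $(\mu,\lambda)\in A$. As in the preceding proof, (ENMFCQ) forces $\mu\ne0$. Hence $\mu_i\ge c(\mu_1+\dots+\mu_p)>0$ for every $i$. □

Under (T), the convex versions [13, Theorems 3.4 and 3.7] also follow.

**Corollary 3.5.** *Assume* (T)*. Let all $f_i$ and $g_j$ be jointly continuous, convex in $x$ and quasiconcave in the parameter. Suppose that some $\hat x$ satisfies $g_j(\hat x,v)<0$ for all $j$ and all $v\in\mathcal V_j$. Then* (1.2) *holds, with worst parameters and nonnegative multipliers, at every weakly robust efficient solution with $\mu\ne0$, and at every properly robust efficient solution with all $\mu_i>0$.*

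*Proof.* Let $h$ be one of the functions. By continuity and sequential compactness, $|h|$ is bounded near each $x$, uniformly in $w$. Convexity then gives (C2). By [5, Proposition 2.2.7],

$$h^\circ(x,w;e)=\inf_{t>0}\frac{h(x+te,w)-h(x,w)}t.$$

An infimum of continuous functions is upper semicontinuous, so (C4′) holds. Taking $t=1$ shows that $d=\hat x-x^*$ satisfies (ENMFCQ). Apply Theorems 3.3 and 3.4. □

**Remark 3.6.** Condition (T) is used only in Step 3. In all the results above, it can be replaced by weak\* compactness of the sets

$$D_k=\bigcup\{\partial_xh_k(x^*,w)\mid w\in\mathcal W_k,\ h_k(x^*,w)=H_k(x^*)\},$$

which is the property asserted in [13, Lemma 2.5(ii)]. Indeed, the set

$$K=\Big\{\sum_k\alpha_k\xi_k\ \Big|\ \alpha\in A,\ \sum_k\alpha_kH_k(x^*)\ge0,\ \xi_k\in D_k\Big\}$$

is then weak\* compact. Let $Y\subset X$ be a finite-dimensional subspace, and let $P\subset Y$ be a polytope that is a neighborhood of $0$ in $Y$. Step 2 gives $z\in Z^*$ with $q(x^*,z;\cdot)\ge0$ on $Y$. By Fact 1 in $Y^*$, some element of $\sum_k\alpha_k\partial_xh_k(x^*,w_k)\subset K$ vanishes on $Y$. Since $Y$ is arbitrary, $0$ lies in the weak\* closure of $K$, and hence in $K$. This is the conclusion of Theorem 3.1.

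The first of our two examples shows that sequential compactness alone is not enough.

**Example 3.7.** Let $\Gamma$ be uncountable and $X=\ell^1(\Gamma)$. Let $\mathcal U$ be the set of countably supported elements of $[0,1]^\Gamma$, with the product topology. It is convex, and a diagonal argument shows that it is sequentially compact. Take every objective equal to

$$f(x,u)=\sum_{\gamma\in\Gamma}(u_\gamma-1)x_\gamma,\qquad u\in\mathcal U,$$

and take the single constraint function $g\equiv-1$.

The function $f$ is jointly continuous, affine in $u$, and linear in $x$ with norm at most $1$. Its derivative $u-\mathbf 1\in\ell^\infty(\Gamma)$ is weak\* continuous in $u$. Thus (C1)–(C4) hold. Every $x\in X$ has countable support, so

$$\max_{u\in\mathcal U}f(x,u)=\sum_\gamma\max\{-x_\gamma,0\}\ge0.$$

Hence $x^*=0$ is weakly robust efficient. But (1.2) forces $\lambda_1=0$ and $\sum_i\mu_i(u_i^*-\mathbf 1)=0$. At a coordinate outside the supports of all the $u_i^*$, this gives $\sum_i\mu_i=0$. So no nonzero multipliers exist.

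The second example shows that our proof applies where the convexity lemma behind the earlier proof fails.

**Example 3.8.** Let $X=\mathbb R^2$, $p=1$ and $\mathcal U_1=[0,1]$. Consider

$$f_1(x,u)=-|ux_1+(1-u)x_2|,\qquad g_1(x)=x_1,\qquad g_2(x)=-x_2.$$

These functions satisfy (C1), (C2) and (C4) and are concave in the parameter, but $f_1$ violates (C3). Since $\phi_1=0$ on $\mathcal C$, the origin is optimal, and Theorem 3.3 applies there. Every $u$ is a worst parameter at the origin, and

$$\bigcup_{u\in[0,1]}\partial_xf_1(0,u)=\{\tau(u,1-u)\mid |\tau|\le1,\ 0\le u\le1\}.$$

This set contains $(1,0)$ and $(0,-1)$ but not their midpoint. It is therefore not convex and cannot equal $\partial\phi_1(0)$.

## References

[1] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[2] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

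[3] T. D. Chuong, *Optimality and duality for robust multiobjective optimization problems*, Nonlinear Anal. **134** (2016), 127–143.

[4] F. H. Clarke, *Generalized gradients of Lipschitz functionals*, Adv. in Math. **40** (1981), 52–67.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[6] J. M. Danskin, *The Theory of Max-Min and its Application to Weapons Allocation Problems*, Springer, New York, 1967.

[7] K. Fan, *A minimax inequality and applications*, in: Inequalities III (O. Shisha, ed.), Academic Press, New York, 1972, pp. 103–113.

[8] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[9] L. Guo, J. J. Ye and J. Zhang, *Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs*, arXiv:2303.01474 (2023).

[10] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), 229–236.

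[11] V. Jeyakumar, G. Y. Li and G. M. Lee, *Robust duality for generalized convex programming problems under data uncertainty*, Nonlinear Anal. **75** (2012), 1362–1373.

[12] G. M. Lee, D. S. Kim and P. H. Sach, *Characterizations of Hartley proper efficiency in nonconvex vector optimization*, J. Global Optim. **33** (2005), 273–298.

[13] G. M. Lee and J. H. Lee, *On nonsmooth optimality theorems for robust multiobjective optimization problems*, J. Nonlinear Convex Anal. **16** (2015), 2039–2052.

[14] G. M. Lee and P. T. Son, *On nonsmooth optimality theorems for robust optimization problems*, Bull. Korean Math. Soc. **51** (2014), 287–301.

[15] J. Shi and L. Luo, *Nonsmooth nonconvex-concave minimax optimization: convergence criteria and algorithms*, arXiv:2604.21371 (2026).
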